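# Optimal Similarity Search under a Changing Mahalanobis Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

An online metric learner changes its distance function after every constraint, whereas an index for fast similarity search is built for a single distance function. We construct a static index that answers approximate nearest neighbor queries in sublinear time, on any database of $n$ points, when every query brings its own Mahalanobis matrix. The matrix may have arbitrary eigenvectors. It needs only a bounded top eigenvalue and LogDet divergence at most a small multiple of $\log n$ from a sufficiently well-conditioned matrix. We give the trade-off between space and query time in closed form, and prove it optimal among data-dependent search trees with succinctly described nodes. The optimal Euclidean hashing trade-off is a special case. Under the Strong Exponential Time Hypothesis, no data structure can dispense with any of the conditions on the matrix. As an application, we obtain a no-regret metric learner whose index is never updated.

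## 1 Introduction

Learned Mahalanobis distances are often used for retrieval, and a retrieval system receives its supervision as a stream. Jain, Kulis, Dhillon and Grauman [10] identified the two tasks that this creates: the metric must be learned online, and the database must remain searchable in sublinear time while the metric moves. For the first task they gave the LogDet-regularized algorithm LEGO and proved a loss bound. For the second they proposed tracking approximately which hash bits flip, and rehashing once many have. That scheme works well in their experiments, but it has no guarantee on accuracy or update time.

We study the second task in its strongest form. The index is built once, and a query consists of a point $q$ and a matrix $A\succ0$, with distances measured by $\|x\|_A=\sqrt{x^TAx}$. The standard way to obtain a guarantee is to search in the Euclidean metric and pay for the distortion. For approximation factor $c$, this gives nothing once the condition number of $A$ reaches $c^2$, which a single rank-one update can cause.

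Three parameters of $A$ turn out to govern the cost. Recall that $D_{\ell d}(A,B)=\mathrm{tr}(AB^{-1})-\log\det(AB^{-1})-d$. Let $\bar A$ be $A$ with its eigenvalues clipped to $[1,\kappa]$, and for $1\le\kappa\le\Lambda$ define
$$\mathcal M(\kappa,\Lambda,K)=\{\,0\prec A\preceq\Lambda I\;:\;D_{\ell d}(A,\bar A)\le K\,\}.$$
Here $\kappa$ is the condition number of the bulk of the spectrum, $\Lambda$ is the largest expansion, and $K$ is a budget for outlying eigenvalues. For $\kappa=1$ the constraint is $D_{\ell d}(A,I)\le K$, the quantity that appears in LEGO's loss bound. Any other reference metric reduces to $I$ by a change of coordinates.

For $c^2>\kappa$, define $\gamma\in(0,1)$ by
$$\gamma^2=\frac{(c^2-1)(c^2-\kappa)}{c^2\,(c^2+\Lambda-1)},\tag{1.1}$$
and set $\gamma=0$ for $c^2\le\kappa$. Our main result is that, for $K=o(\log n)$, space $n^{1+\rho_u}$ and query time $n^{\rho_q}$ are achievable whenever
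$$\sqrt{\rho_q}+\gamma\sqrt{\rho_u}\;\ge\;\sqrt{1-\gamma^2},\tag{1.2}$$
up to factors $\mathrm{poly}(d)\,n^\delta$ for any $\delta>0$ (Theorem 2.7). Condition (1.2) is also necessary, already for constant $K$, in a model of search trees that contains our index (Theorem 3.3).

For example, take $c=2$, $\kappa=1$ and $\Lambda=4$, where the distortion argument fails. We obtain query time $n^{0.68}$ with near-linear space, or $n^{0.28}$ with space $n^{1.28}$.

The divergence $K$ does not appear in (1.1). It instead has a threshold at order $\log n$: below that order it costs nothing in the exponent, and above it polynomial savings over a linear scan are impossible (Corollary 3.4 and Theorem 3.5). Section 4 applies the index to online learning and to hyperplane queries.

### 1.1 Related Work

For a fixed Euclidean metric, the optimal hashing trade-off is due to Andoni, Laarhoven, Razenshteyn and Waingarten [4]. It is (1.2) with $\gamma=1-1/c^2$, the case $\kappa=\Lambda=1$. Applying it with distortion to $\mathcal M(\kappa,\Lambda,0)$ gives (1.2) with $\max(0,1-\Lambda/c^2)$ in place of $\gamma$. This is strictly weaker than our result whenever $\Lambda>1$ and $c^2>\kappa$.

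Indexes for relevance feedback [22] and rules for when to rehash [8] address changing metrics without worst-case sublinear bounds. The sketches of [21] support updates of the metric but estimate all $n$ distances. The bi-metric framework [24] searches with a proxy metric, at a cost exponential in the doubling dimension. Hashing for query-time weights [16] treats diagonal matrices. We know of no earlier tight trade-off for metrics whose eigenvectors are chosen at query time.

Our index uses established components: an outer hash that bounds the diameter [2, 9], removal of dense caps centered at data points [5], asymmetric spherical filters [7, 15, 4], and enumeration of a grid in a low-dimensional subspace [18]. A case split in which a random point is often already an answer appears in [4, 3]. The new ingredient is a proximal step that converts the query's metric into a direction for the filters, with no loss in the exponent.

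Our lower bound follows the expansion and hypercontractivity method of [20, 4]. It adds a hard instance that realizes (1.1), a subspace sampling lemma in the spirit of [12], and a charging argument for data-dependent trees.

## 2 Similarity Search with a Query-Time Metric

### 2.1 Formulation and Algorithm

The database is a set $P$ of $n$ points in $\mathbb R^d$, $d\ge2$. A search radius is fixed in advance, and we scale it to 1. A point $x\in P$ is *valid* for the query $(q,A)$ if $\|x-q\|_A\le c$. The *$c$-near neighbor problem* is to return a valid point whenever some $x^*\in P$ has $\|x^*-q\|_A\le1$.

We count real arithmetic operations, charging $\mathrm{poly}(d)$ for an eigendecomposition. Asymptotics are for $n\to\infty$ with $c,\kappa,\Lambda,\rho_u,\rho_q,\delta$ fixed. We write $\hat y=y/\|y\|$ and $\phi(t)=t-\log t-1$. If $A$ has eigenvalues $\lambda_i$, then
$$D_{\ell d}(A,\bar A)=\sum_{\lambda_i<1}\phi(\lambda_i)+\sum_{\lambda_i>\kappa}\phi(\lambda_i/\kappa).$$

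The index splits the data into pieces that lie near a sphere and are not concentrated in any direction. On such a piece, either a random point is valid or the query can compute a direction whose correlation with $x^*$ is essentially $\gamma$ or more.

**Parameters.** Let $c^2>\kappa$ and $\delta\in(0,1/2)$. By decreasing the exponents, assume equality in (1.2). Write $\gamma=\cos\theta$ and $\rho_u=\tan^2\theta_u$. Then $0\le\theta_u\le\theta<\pi/2$ and $\rho_q=\sin^2(\theta-\theta_u)/\cos^2\theta_u$.

For $c_1\in(\sqrt\kappa,c)$ and $\alpha\in(0,1/4)$, put $\beta=\Lambda/(c_1^2-1)$ and define $\theta_q$ by
$$\sin^2(\theta_u+\theta_q)=\frac{\beta+\kappa/c_1^2}{(1+\beta-\alpha)(1-\alpha)}.\tag{2.1}$$
By (1.1), the right side decreases to $1-\gamma^2$ as $c_1\uparrow c$ and $\alpha\downarrow0$. Choose $c_1$ close to $c$, and then $\alpha$ small, so that $\theta_q>0$, $\theta_u+\theta_q<\pi/2$, $3\alpha<\cos\theta_u$, and
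$$\frac{\sin^2\theta_u}{(\cos\theta_u-3\alpha)^2}\le\rho_u+\delta,\qquad \frac{\sin^2\theta_q}{(\cos\theta_u-3\alpha)^2}\le\rho_q+\delta,\tag{2.2}$$
$$c_1^2(1+\alpha^2)+c^2\big(\alpha+2\alpha\sqrt\Lambda+4\alpha^2\Lambda\big)\le c^2.\tag{2.3}$$

Set $\zeta=\alpha^2/4$, $w=20/\delta$, $R_0=ew$ and $R_{\min}=(c-1)/(2\sqrt\Lambda)$. Let $J\ge0$ be the least integer with $(1-\zeta^2)^{J/2}R_0\le R_{\min}$. Fix an integer $L$ with $\delta L\ge 2J+5$ and $\delta L(\cos\theta_u-3\alpha)^2\ge2$. All of these are constants. Finally, define $\sigma$, $h>0$ and $M$ by
$$\sigma=n^{-1/L}=e^{-h^2(\cos\theta_u-3\alpha)^2/2},\qquad M=\big\lceil e^{h^2/2+h^{3/2}}\big\rceil .$$
Then $h=\Theta(\sqrt{\log n})$, and $M\le n^\delta$ for large $n$.

**Outer tables.** Build $\lceil n^\delta\rceil$ independent tables. In each, the key of $x$ consists of $\lceil3\log n\rceil$ independent values $\lfloor(\langle g,x\rangle+\xi)/w\rfloor$, where $g\sim N(0,I)$ and $\xi$ is uniform on $[0,w]$. The keys are kept in a balanced search tree. For each bucket $S$, pick any $o\in S$. If $S$ lies within distance $R_0$ of $o$, build a tree with root $(S,o,R_0,0)$.

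**Trees.** A node $(S,o,R,j)$ has $S$ contained in the ball of radius $R$ about $o$, and $1\le|S|\le m:=n\sigma^j$. Empty nodes are omitted. If $j=L$ or $R\le R_{\min}$, the node is a leaf and stores one point of $S$. Otherwise put $y_x=x-o$ and $R'=\sqrt{1-\zeta^2}\,R$, and proceed as follows with fresh randomness.

1. *Peel.* The points with $\|y_x\|\le R'$ form a child with parameters $(o,R',j)$. Let $S_0$ be the rest. If it is nonempty, repeat the following $\lceil\sigma^{-4}\log^2n\rceil$ times. Draw $x'$ uniformly from $S_0$ and consider the points of $S_0$, not yet removed, with $\langle y_x,\hat y_{x'}\rangle\ge\zeta R$. If there are at least $\sigma^2m$ of them, remove them to a child with parameters $(o+\zeta R\hat y_{x'},R',j)$. Let $S'$ be the final remainder.
2. *Pass.* If $|S'|\le\sigma m$, create the child $(S',o,R,j+1)$.
3. *Filter.* Otherwise store a uniformly random *representative* of $S'$, and draw $M$ independent vectors $g\sim N(0,I)$. For each, let $S_g=\{x\in S':\langle g,\hat y_x\rangle\ge h\cos\theta_u-1\}$. Create the child $(S_g,o,R,j+1)$ if $|S_g|\le\sigma m$.

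A peeled point lies in its new ball because $\|y_x-\zeta R\hat y_{x'}\|^2\le R^2-2\zeta^2R^2+\zeta^2R^2$.

**Queries.** Let $V$ be the span of the eigenvectors of $A$ with eigenvalues outside $[1-\alpha,(1+\alpha)\kappa]$. Let $k=\dim V$, and let $\Pi_V$ be the orthogonal projection onto $V$. A *guess* is a vector $v\in V$ with $\|v\|_A\le1$ whose coordinates in the eigenbasis are multiples of $\alpha/\sqrt k$. If $k=0$, the only guess is $0$.

For every guess and every table, start at the root for the bucket of $q+v$, if there is one. At each node, test the stored point for validity and enter all peel and pass children. Then solve a linear system to find the minimizer $p$ of
$$H(y)=\|o+y-q\|_A^2+\|\Pi_V(o+y-q)-v\|^2+\beta\|y\|^2 .\tag{2.4}$$
If $p\ne0$, enter each filter child with $\langle g,\hat p\rangle\ge h\cos\theta_q-1$.

### 2.2 Analysis

Fix a query with $A\in\mathcal M(\kappa,\Lambda,K)$ and a point $x^*\in P$ with $\|x^*-q\|_A\le1$. The first two lemmas bring the query to a root containing $x^*$.

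**Lemma 2.1.** *We have $k\le3K/\alpha^2$, and there are $e^{O(K)}$ guesses. Some guess satisfies $\|\Pi_V(x^*-q)-v\|\le\alpha$ and $\|x^*-q-v\|\le2$.*

*Proof.* Each eigenvalue on $V$ contributes at least $\alpha^2/3$ to $D_{\ell d}(A,\bar A)$, which bounds $k$. Guesses correspond to vectors $a\in\mathbb Z^k$ with $\alpha^2\sum_i\lambda_ia_i^2\le k$, where $i$ ranges over the eigenbasis of $V$. Their number is at most
$$\sum_{a\in\mathbb Z^k}e^{k-\alpha^2\sum_i\lambda_ia_i^2}\le\prod_i e\Big(1+\frac{\sqrt\pi}{\alpha\sqrt{\lambda_i}}\Big)\le\Big(\frac9\alpha\Big)^k\prod_{i:\lambda_i<1}\lambda_i^{-1/2}\le\Big(\frac9\alpha\Big)^ke^{(K+k)/2},$$
using $\log(1/\lambda)\le\phi(\lambda)+1$. They can be listed by backtracking, since every feasible prefix extends by zeros.

Round the coordinates of $\Pi_V(x^*-q)$ toward zero. This gives a guess with error at most $\alpha$. Since $A\succeq(1-\alpha)I$ on $V^\perp$, we also get $\|x^*-q-v\|^2\le\alpha^2+1/(1-\alpha)\le4$. □

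From now on, $v$ denotes this guess.

**Lemma 2.2.** *With probability $1-o(1)$, in some table the bucket of $q+v$ contains $x^*$ and has a tree.*

*Proof.* One hash value separates two points at distance $t$ with probability at most $t/w$, and identifies them with probability at most $w/t$. Hence $q+v$ and $x^*$ share a key with probability at least $(1-2/w)^{\lceil3\log n\rceil}\ge n^{-0.8\delta}$. The probability that some two database points at distance above $R_0$ share a key is at most $1/n$. Each of the $\lceil n^\delta\rceil$ independent tables therefore works with probability at least $n^{-0.8\delta}-1/n$. □

Call the remainder $S'$ *spread* if, for every unit vector $u$, fewer than $\sigma^2m/\zeta$ of its points have $\langle y_x,u\rangle\ge\alpha R$.

**Lemma 2.3.** *At any internal node, $S'$ is spread with probability $1-o(1)$.*

*Proof.* Suppose $B\subseteq S'$ has $|B|\ge\sigma^2m/\zeta$ and $\langle y_x,u\rangle\ge\alpha R$ on $B$. The mean of these $y_x$ has norm at least $\alpha R$. So the average of $\langle y_x,y_{x'}\rangle$ over $B\times B$ is at least $4\zeta R^2$.

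Each inner product is at most $R^2$, so at least a $3\zeta$ fraction of the pairs have $\langle y_x,y_{x'}\rangle\ge\zeta R^2$. Hence at least $\zeta|B|$ points $x'$ have at least $\zeta|B|\ge\sigma^2m$ such partners $x$, and each partner satisfies $\langle y_x,\hat y_{x'}\rangle\ge\zeta R$.

These partners were never removed. Thus every draw in Step 1 had conditional probability at least $\sigma^2$ of causing a removal. But at most $\sigma^{-2}$ removals can occur. Coupling the draws with independent coins of bias $\sigma^2$, this event forces a binomial variable of mean at least $\sigma^{-2}\log^2n$ to be at most $\sigma^{-2}$. That has probability $o(1)$. □

Call a node *close* if
$$\|o-q\|_A^2+\kappa R^2\le c_1^2(1+\alpha^2).\tag{2.5}$$

**Lemma 2.4.** *Suppose a node is close, $S'$ is spread, $|S'|>\sigma m$, and $5^k\le\sigma^{-1/2}$. Then the representative is valid with probability $1-o(1)$.*

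*Proof.* Take a $1/2$-net of the unit sphere of $V$ with at most $5^k$ elements. Apply spreadness to these vectors and to the direction of $A(o-q)$. All but $(5^k+1)\sigma^2m/\zeta=o(|S'|)$ points of $S'$ then satisfy
$$\|\Pi_Vy_x\|\le2\alpha R,\qquad\langle y_x,A(o-q)\rangle\le\alpha R\sqrt\Lambda\,\|o-q\|_A .$$
For such a point,
$$\|x-q\|_A^2\le\|o-q\|_A^2+2\alpha R\sqrt\Lambda\,\|o-q\|_A+(1+\alpha)\kappa R^2+4\alpha^2\Lambda R^2 .$$
By (2.5), both $\|o-q\|_A^2$ and $\kappa R^2$ are at most $c^2$. So (2.5) and (2.3) bound the right side by $c^2$. □

The next lemma is the source of formula (1.1).

**Lemma 2.5.** *Suppose a node is not close and $x^*\in S'$. Then $p\neq0$, and the angle between $p$ and $y^*=x^*-o$ is at most $\theta_u+\theta_q$.*

*Proof.* Since $A\preceq\Lambda I$, the triangle and Cauchy–Schwarz inequalities give
$$H(p)\ge\|o+p-q\|_A^2+\frac{\|p\|_A^2}{c_1^2-1}\ge\frac{\|o-q\|_A^2}{c_1^2}>1+\alpha^2-\frac{\kappa R^2}{c_1^2}.$$
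By the choice of $v$, we have $H(y^*)\le1+\alpha^2+\beta R^2$. The quadratic part of $H$ has matrix $A+\Pi_V+\beta I\succeq(1+\beta-\alpha)I$, and $p$ minimizes $H$. Therefore
$$(1+\beta-\alpha)\|y^*-p\|^2\le H(y^*)-H(p)<(\beta+\kappa/c_1^2)R^2 .$$
Also $\|y^*\|^2>R'^2\ge(1-\alpha)R^2$. By (2.1), $\|y^*-p\|<\|y^*\|\sin(\theta_u+\theta_q)$, which gives both claims. □

**Lemma 2.6.** *In the setting of Lemma 2.5, suppose also that $S'$ is spread and $|S'|>\sigma m$. With probability $1-o(1)$, the query enters a filter child containing $x^*$.*

*Proof.* Choose a unit vector $z$ on the arc from $\hat y^*$ to $\hat p$, within angle $\theta_u$ of the former and $\theta_q$ of the latter. Choose a unit vector $z'\perp z$ such that $y^*,p\in\mathrm{span}(z,z')$. Let $\mathcal E$ be the event
$$h\le\langle g,z\rangle\le h+1,\qquad|\langle g,z'\rangle|\le1 .$$
It has probability $e^{-h^2/2-O(h)}$. On $\mathcal E$, we have $x^*\in S_g$ and the query's test for $g$ succeeds.

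It remains to check that the child is created. Suppose $x\in S'$ has $\langle y_x,z\rangle<\alpha R$, so that $\langle\hat y_x,z\rangle\le2\alpha$. On $\mathcal E$ we have $\langle g,\hat y_x\rangle\le2\alpha(h+1)+1+N$, where $N$ is a centered Gaussian of variance at most 1, independent of $\mathcal E$. Hence
$$\Pr[x\in S_g\mid\mathcal E]\le e^{-(h(\cos\theta_u-2\alpha)-3)^2/2}=o(\sigma).$$
There are fewer than $\sigma^2m/\zeta$ other points in $S'$, so $\mathbb E[|S_g|\mid\mathcal E]=o(\sigma m)$. By Markov's inequality, each $g$ yields the desired child with probability at least $\Pr[\mathcal E]/2$. The $M$ trials are independent, and $M\Pr[\mathcal E]\to\infty$. □

**Theorem 2.7.** *Let $1\le\kappa\le\Lambda$ and $c^2>\kappa$, and let $\rho_u,\rho_q\ge0$ satisfy (1.2). For every $\delta>0$ there is $\delta_0>0$ such that the following holds for all $K\le\delta_0\log n$. The $c$-near neighbor problem for $\mathcal M(\kappa,\Lambda,K)$ has an index with expected space and preprocessing time $O(d\,n^{1+\rho_u+\delta})$ and expected query time $\mathrm{poly}(d)\,n^{\rho_q+\delta}$. Each query succeeds with probability $1-o(1)$.*

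*Proof.* By Lemma 2.1, a small $\delta_0\le1/2$ ensures that $5^k\le\sigma^{-1/2}$ and that there are at most $n^\delta$ guesses.

*Correctness.* Start at the root supplied by Lemma 2.2 and follow $x^*$. If it goes to a peel or pass child, the query enters that child. Otherwise Lemmas 2.3–2.6 show that, with probability $1-o(1)$, the query either finds a valid point or enters a filter child containing $x^*$.

A path has at most $J$ peel edges and $L$ other edges, so the total failure probability is $o(1)$. A leaf with $j=L$ has only one point, which is then $x^*$. At a leaf with $R\le R_{\min}$, the stored point is within $A$-distance $1+2R\sqrt\Lambda\le c$ of $q$.

*Cost.* This part applies to every query and every guess. By the Gaussian tail bound and (2.2), a point of a node belongs in expectation to at most
$$Me^{-(h\cos\theta_u-1)^2/2}=e^{h^2\sin^2\theta_u/2+o(h^2)}\le n^{(\rho_u+\delta)/L+o(1)}$$
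filter children. Since $p$ is independent of the node's Gaussians, the query likewise enters at most $n^{(\rho_q+\delta)/L+o(1)}$ filter children in expectation. A node has at most $1+\sigma^{-2}$ peel children and one pass child.

There are $O(1)$ sequences of edge types along a path, and $\sigma^{-2J}\le n^\delta$. So in one table a point belongs to at most $n^{\rho_u+2\delta+o(1)}$ nodes in expectation, and a guess visits at most $n^{\rho_q+2\delta+o(1)}$.

Building a node costs $O(d\,n^\delta|S|)$, and visiting one costs $\mathrm{poly}(d)\,n^\delta$. Multiply by the numbers of tables and guesses, and run the construction with $\delta/6$ in place of $\delta$. □

In an online system, later queries and metrics may depend on earlier answers. Repetition gives a guarantee that covers this case.

**Corollary 2.8.** *Suppose database and query points have $b$-bit integer coordinates. At an extra factor $\mathrm{poly}(d,b,\log n)$ in the bounds of Theorem 2.7, the following holds with probability at least $1-1/n$. Simultaneously for all $q$ and all $A\in\mathcal M(\kappa,\Lambda,K)$, the index returns $x\in P$ with $\|x-q\|_A\le c\min_{x'\in P}\|x'-q\|_A$.*

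*Proof.* All eigenvalues of $A$ are at least $e^{-K-1}\ge1/n$. Round its entries to multiples of $(nd)^{-2}$. This changes the quadratic form and each eigenvalue by a factor $1\pm1/(nd)$, so the result lies in $\mathcal M(\kappa,\Lambda+o(1),K+o(1))$. There are $2^{\mathrm{poly}(d,b,\log n)}$ rounded queries, and their nonzero distances span a ratio of $2^{O(b+\log nd)}$.

Since $\gamma$ is continuous, we may apply Theorem 2.7 with slightly smaller $c$ and slightly larger $\Lambda$, absorbing the change in $\delta$ and $\delta_0$. Do so for a fine geometric progression of radii that covers this range and starts more than a factor $c$ below it. A copy stopped at ten times its expected time bound succeeds with probability at least $1/2$. Take $\mathrm{poly}(d,b,\log n)$ independent copies per radius, return the best point found, and apply a union bound over the rounded queries. □

## 3 Matching Lower Bounds

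We now show that (1.2) cannot be improved by search trees, and that the restrictions on $A$ are needed for every data structure. Auxiliary notation from Section 2 is not carried over.

### 3.1 Background: Search Trees and Hypercontractivity

In a *search tree*, each node $v$ carries a measurable set $B_v$ of queries and at most one database point. The root's set contains all queries, and $B_v\subseteq B_{\mathrm{par}(v)}$, where $\mathrm{par}(v)$ is the parent of $v$. A query visits the nodes whose sets contain it and pays one unit for each child of a visited node. It succeeds if a visited node carries a valid point.

A *tree scheme with description length $b$* first chooses a family $\mathcal B$ of at most $e^b$ sets, possibly at random but independently of the database. It then builds a search tree from the database in an arbitrary way, with every $B_v\in\mathcal B$. Some such restriction is necessary, since otherwise the $B_v$ could be unions of Voronoi cells.

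The *size* of a scheme is its expected number of nodes, and its *time* is the expected cost of a query, both in the worst case over inputs. Each query that has a point within the search radius must succeed with probability at least $2/3$. Database coordinates have $O(\log n)$ bits.

This model includes the list-of-points structures of [4]. It also includes the index of Theorem 2.7, with $b=O(d\log n)$. To see this, fix its coins in advance, indexed by node address, and let $B_v$ be the set of queries for which some guess reaches $v$. This set is determined by the address of $v$ and by $O(1)$ database points, which specify the key interval, the root center and the peeling directions.

We use two classical facts.

* **Gaussian hypercontractivity** [19]. Let $x,z$ be standard Gaussian vectors with correlation $\gamma_1\in(0,1)$, let $r>1$, and put $s=1+\gamma_1^2(r-1)$. Then $\|\Pr[x\in E\mid z]\|_{L^r}\le\Pr[x\in E]^{1/s}$ for every measurable $E$.
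* **Random Gram matrices** [17, §5.1]. The Gram matrix $G$ of $p\le k$ independent uniform unit vectors in $\mathbb R^k$ has density $C_{k,p}\det(G)^{(k-p-1)/2}$ in its off-diagonal entries.

### 3.2 Optimality of the Trade-off

Let $d=\omega(\log n)$, fix $\epsilon\in(0,1/2)$, and let $U$ be a uniformly random subspace of dimension $k=\lceil\epsilon d\rceil$. Write $\sigma$ and $\sigma_U$ for the uniform probability measures on the unit spheres of $\mathbb R^d$ and $U$.

**Lemma 3.1.** *For every fixed integer $p\ge2$, uniformly over measurable sets $E$,*
$$\big(\mathbb E_U\,\sigma_U(E)^p\big)^{1/p}\le n^{-2}+n^{o(1)}\sigma(E).$$

*Proof.* First fix $U$ with $\sigma_U(E)\ge n^{-2}$. Let $\omega\sim\sigma_U$, and put $\Sigma=\mathbb E[\omega\omega^T\mid\omega\in E]$, $f=\|\Sigma\|_F$ and $t=1/(4f)$. Let $g$ be a standard Gaussian in $U$. Jensen's inequality, applied first to $\omega$ given $E$ and then to $\|g\|^2$, gives
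$$e^{tkf^2}\le n^2\,\mathbb E\,e^{tk\,\omega^T\Sigma\omega}\le n^2\,\mathbb E\,e^{t\,g^T\Sigma g}=n^2\det(I-2t\Sigma)^{-1/2}\le n^2e^{2t}.$$
The last step uses $\mathrm{tr}\,\Sigma=1$ and $(1-a)^{-1/2}\le e^a$ on $[0,1/2]$. Thus $kf^2\le8f\log n+2$, and so
$$f^2\le\xi:=64\log^2n/k^2+4/k .$$
Note that $\xi\to0$ and $d\xi=o(\log n)$.

Draw $\omega_1,\dots,\omega_p$ independently from $\sigma_U$, with Gram matrix $G$. Given that all lie in $E$, we have $\mathbb E\langle\omega_i,\omega_j\rangle^2=f^2$ for $i\ne j$. So, with conditional probability at least $1/2$,
$$\|G-I\|_F^2\le2p^2\xi .\tag{3.1}$$

Now let $U$ be random. The law of $(\omega_1,\dots,\omega_p)$ and the law $\sigma^{\otimes p}$ are both orthogonally invariant. The density of the first with respect to the second is therefore the ratio of their Gram densities. Since $\det G\le1$, we have $C_{k,p}\le C_{d,p}$, so this ratio is at most $\det(G)^{-d/2}$.

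Under (3.1), $\det G\ge e^{-2p^2\xi}$, because $\mathrm{tr}(G-I)=0$ and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. Consequently
$$\tfrac12\,\mathbb E_U\big[\sigma_U(E)^p\,\mathbf 1\{\sigma_U(E)\ge n^{-2}\}\big]\le\Pr[\text{all }\omega_i\in E\text{ and (3.1) holds}]\le e^{dp^2\xi}\sigma(E)^p .$$
The remaining subspaces contribute at most $n^{-2p}$ to the moment. □

**The hard distribution.** Fix $\gamma_1\in(\gamma,1)$. Draw $z\sim N(0,I_d)$, $U$, and a $\chi_d$-distributed length $\varrho$ independently, and then draw $\omega\sim\sigma_U$. Put
$$x=\gamma_1z+\sqrt{1-\gamma_1^2}\;\varrho\,\omega .$$
Since $\varrho\omega$ is a standard Gaussian independent of $z$, the vectors $x$ and $z$ are standard Gaussians with correlation $\gamma_1$. The query $Q=(q,A)$ is
$$q=tz,\qquad t=\frac{\gamma_1c^2}{c^2-1},\qquad A=\kappa I-(\kappa-1)\Pi_{U+\mathbb Rz}+(\Lambda-1)\hat z\hat z^T .$$
The matrix $A$ has eigenvalue $\Lambda$ on $z$, eigenvalue 1 on the rest of $U+\mathbb Rz$, and eigenvalue $\kappa$ elsewhere. Hence $A\in\mathcal M(\kappa,\Lambda,\phi(\Lambda/\kappa))$. For $\kappa=1$, it is a single rank-one update of the identity. Let $\nu$ be the law of $Q$.

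**Lemma 3.2.** *Fix $r>1$ and let $s=1+\gamma_1^2(r-1)$. There is $1\le\Gamma\le n^{o(1)}$ such that, for every measurable set $B$ of queries,*
$$E_B=\big\{x:\Pr[Q\in B\mid x]>\Gamma\,n^{1-1/s}\,\nu(B)^{1-1/r}\big\}$$
*has Gaussian measure at most $1/(en)$.*

*Proof.* Let $E$ have Gaussian measure $\mu\ge n^{-2}$, and put $F(z,U)=\Pr[x\in E\mid z,U]$. For fixed $z$ and $\varrho$, apply Lemma 3.1, with an integer $p\ge r$, to the set of directions $\omega$ that place $x$ in $E$. Minkowski's inequality over $\varrho$ gives
$$\|F(z,\cdot)\|_{L^r}\le n^{-2}+n^{o(1)}\Pr[x\in E\mid z].$$
Hypercontractivity then gives $\|F\|_{L^r}\le n^{o(1)}\mu^{1/s}$. Since $Q$ is a function of $(z,U)$, Hölder's inequality yields
$$\Pr[x\in E,\ Q\in B]\le\Gamma_0\,\mu^{1/s}\nu(B)^{1-1/r},$$
where $1\le\Gamma_0\le n^{o(1)}$ does not depend on $E$ or $B$.

Set $\Gamma=e\Gamma_0$. If $E_B$ had measure $\mu>1/(en)$, taking $E=E_B$ would give $e(\mu n)^{1-1/s}<1$, which is false. □

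**Theorem 3.3.** *Let $c>1$, $1\le\kappa\le\Lambda$ and $K\ge\phi(\Lambda/\kappa)$, and let $d=\omega(\log n)$ with $d\le n^{o(1)}$. Suppose a tree scheme with description length $n^{o(1)}$ solves the $c$-near neighbor problem for $\mathcal M(\kappa,\Lambda,K)$ with size $n^{1+\rho_u+o(1)}$ and time $n^{\rho_q+o(1)}$, where $\rho_u,\rho_q\ge0$. Then (1.2) holds.*

*Proof.* Let $P$ consist of $n$ independent standard Gaussians. Choose $x\in P$ uniformly and draw $Q$ from its conditional law given $x$.

*The planted point is the only answer.* Since $x-q\in U+\mathbb Rz$, with probability $1-o(1)$ we have
$$\|x-q\|_A^2=(D+o(1))\,d,\qquad D=\Lambda(t-\gamma_1)^2+1-\gamma_1^2 .$$
The other points $x'$ are independent of $Q$. Gaussian tail bounds and a union bound show that, with probability $1-o(1)$, all of them satisfy
$$\|x'-q\|_A^2\ge\|q\|_A^2+\mathrm{tr}A-O(\sqrt{d\log n})\ge\big(\Lambda t^2+(1-\epsilon)\kappa-o(1)\big)d .$$
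Substituting the value of $t$ gives
$$\Lambda t^2+\kappa-c^2D=c^2\Big[\gamma_1^2\,\frac{c^2+\Lambda-1}{c^2-1}-\Big(1-\frac\kappa{c^2}\Big)\Big],$$
which is positive because $\gamma_1>\gamma$. Take $\epsilon$ small and the search radius slightly above $\sqrt{Dd}$. With probability $1-o(1)$, the point $x$ is then within the radius and is the only valid point. Rounding $P$ to $O(\log n)$ bits preserves this. So $Q$ must visit a node carrying $x$ with probability at least $2/3-o(1)$.

*Each node favors few points.* Let $j=\lceil b+\log n\rceil$. By Lemma 3.2, a fixed $E_B$ contains at least $j$ points of $P$ with probability at most $e^{-j}$. Thus, with probability at least $1-1/n$, we have $|E_B\cap P|<j$ for every $B\in\mathcal B$. Consider a database and tree for which this holds.

For $x\in P$, let $N(x)$ be the set of non-root nodes $v$ such that $x\notin E_{B_{\mathrm{par}(v)}}$ and either $x\in E_{B_v}$ or $v$ carries $x$. Each node belongs to $N(x)$ for at most $j$ points $x$.

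Suppose $Q$ visits a non-root node carrying $x$. On the path to that node, take the first $v$ with $x\in E_{B_v}$, or the last node if there is none. Since $E_{B_{\rm root}}$ is empty, $v\in N(x)$, and $Q\in B_{\mathrm{par}(v)}$. By the definition of $E_B$, the probability of visiting a node that carries the planted point is therefore at most
$$\frac1n+\frac1n\sum_{x\in P}\sum_{v\in N(x)}\Pr[Q\in B_{\mathrm{par}(v)}\mid x]\;\le\;\frac1n+j\,\Gamma\,n^{-1/s}\sum_{v\ne\rm root}\nu(B_{\mathrm{par}(v)})^{1-1/r}.$$

*The trade-off.* The sum $\sum_v\nu(B_{\mathrm{par}(v)})$ is the mean cost of a query drawn from $\nu$ independently of the tree. Taking expectations and applying Hölder's inequality, we obtain
$$\tfrac23-o(1)\le n^{-1/s+o(1)}\,(\text{size})^{1/r}\,(\text{time})^{1-1/r}.$$
Hence $(1+\rho_u)/r+\rho_q(1-1/r)\ge1/s$. With $\tau=r-1$, this rearranges to
$$(\rho_q+\rho_u/\tau)(1+\gamma_1^2\tau)\ge1-\gamma_1^2 .$$
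The infimum of the left side over $\tau>0$ is $(\sqrt{\rho_q}+\gamma_1\sqrt{\rho_u})^2$. Letting $\gamma_1\downarrow\gamma$ proves (1.2). □

**Corollary 3.4.** *Let $c>1$ and $K=\omega(\log n)$ with $K\le n^{o(1)}$. In dimension $d=\lfloor K/\phi(c^{-2})\rfloor$, every polynomial-size tree scheme for $\mathcal M(1,1,K)$ with description length $n^{o(1)}$ has $\rho_q\ge1$.*

*Proof.* In this dimension, $c^{-2}\mathcal M(c^2,c^2,0)\subseteq\mathcal M(1,1,K)$. Apply Theorem 3.3 with $\kappa=\Lambda=c^2$, for which $\gamma=0$. □

### 3.3 General Data Structures

Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. Rubinstein [23, Corollary 1.3 and Theorem 4.1] shows that for all $a,\delta>0$ there is $\epsilon>0$ with the following property: $(1+\epsilon)$-approximate nearest neighbor search in Hamming space of dimension $O(\log n)$ does not admit preprocessing time $O(n^a)$ and query time $O(n^{1-\delta})$. We combine this with the distance test of [14] and the encoding of protocols as vectors from [1].

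**Theorem 3.5.** *Assume SETH. For all $c>1$ and $a,\delta>0$, there is a constant $C$ such that $c$-near neighbor search with preprocessing time $\mathrm{poly}(d)\,n^a$ and query time $\mathrm{poly}(d)\,n^{1-\delta}$ is impossible for each of these classes:*

1. *$\mathcal M(\kappa,\kappa,0)$, for any fixed $\kappa>c^2$;*
2. *$\mathcal M(1,1,C\log n)$;*
3. *the matrices $I+(C-1)uu^T$ with $\|u\|=1$.*

*Proof.* We solve Hamming search for the $\epsilon$ that corresponds to $(a+2,\delta/2)$. Exact matches are found with a dictionary. It suffices to treat each of the $O(\log n)$ radii $t\ge1$ separately, amplifying by repetition.

Select each coordinate with probability $1/(4t)$ and take the parity of the selected bits. Strings at distance $\Delta$ have different parities with probability $\frac12(1-(1-\frac1{2t})^\Delta)$. This has a gap of $\Omega(\epsilon)$ between $\Delta\le t$ and $\Delta>(1+\epsilon)t$. So for any $\eta>0$, thresholding the number of disagreements among $\ell=O_{\epsilon,\eta}(1)$ parities distinguishes the two cases with error at most $\eta$.

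Take $N=\Theta(\eta^{-2}\log n)$ independent tests, and give each a block of $2^\ell$ coordinates. Map a database string to the Boolean vector $X$ that marks its parity pattern in each block. Map the query to the vector $W$ that marks all accepted patterns. Then $\|X\|^2=N$ and $\|W\|^2=mN$, where $1\le m\le2^\ell$ does not depend on the query. By Hoeffding's inequality, with probability $1-o(1)$ all near strings have $\langle X,W\rangle\ge(1-2\eta)N$ and all far strings have $\langle X,W\rangle\le2\eta N$.

For class 1, take $q=0$ and let $A$ be diagonal, equal to 1 on the support of $W$ and to $\kappa$ elsewhere. Squared distances are at most $(1+2\eta\kappa)N$ for near strings and at least $(1-2\eta)\kappa N$ for far ones. The ratio exceeds $c^2$ for small $\eta$.

For class 2, use this construction with $\kappa=2c^2$ and divide $A$ by $\kappa$. The divergence from $I$ is at most $2^\ell N\phi(1/\kappa)=O(\log n)$.

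For class 3, take $q=W/m$ and $u=\hat W$. With $X_\perp$ denoting the component of $X$ orthogonal to $W$,
$$\|X-q\|_A^2=\|X_\perp\|^2+\frac{C\,(N-\langle X,W\rangle)^2}{mN}.$$
This is at most $(1+4\eta^2C/m)N$ for near strings and at least $(1-2\eta)^2CN/m$ for far ones. The ratio exceeds $c^2$ if $\eta$ is small and then $C$ is large. □

A LEGO step from the identity with a large target distance produces a matrix of the third kind. So even one unrestricted update rules out a fixed sublinear exponent for both update and query time.

## 4 Online Learning without Index Updates

We return to the setting of [10]. At step $t$ the learner receives points $u_t,v_t$ with $\|u_t-v_t\|^2\le R$ and a target $y_t\in[0,\Lambda R]$. It incurs the loss $\ell_t(A_t)$, where $\ell_t(A)=\frac12(\|u_t-v_t\|_A^2-y_t)^2$.

The set $\mathcal M=\mathcal M(1,\Lambda,K)$ is convex and compact. We start from $A_1=I$ and restrict the LEGO step to this set:
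$$A_{t+1}=\operatorname*{argmin}_{A\in\mathcal M}\;D_{\ell d}(A,A_t)+\eta\,\ell_t(A).\tag{4.1}$$
This convex program does not involve the database. The regret argument below is the standard one for implicit updates [13].

**Theorem 4.1.** *Take the parameters of Corollary 2.8 with $\kappa=1$ and $K>0$, and let $\eta=\sqrt{2K/T}/(\Lambda R)^2$. On every sequence of $T$ constraints,*
$$\sum_t\ell_t(A_t)\le\min_{A^*\in\mathcal M}\sum_t\ell_t(A^*)+\Lambda^2R^2\sqrt{2KT}.$$
*With probability at least $1-1/n$, one index built before learning returns a $c$-approximate nearest neighbor under the current metric for every query, in time $\mathrm{poly}(d,b)\,n^{\rho_q+\delta}$. Queries and constraints may be interleaved and chosen adaptively.*

*Proof.* The optimality condition for (4.1) gives, for every $A^*\in\mathcal M$,
$$\eta\big(\ell_t(A_{t+1})-\ell_t(A^*)\big)\le D_{\ell d}(A^*,A_t)-D_{\ell d}(A^*,A_{t+1})-D_{\ell d}(A_{t+1},A_t).$$
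On $\mathcal M$, in the Frobenius norm, $\ell_t$ is $\Lambda R^2$-Lipschitz and $-\log\det$ is $\Lambda^{-2}$-strongly convex. Hence
$$\eta\big(\ell_t(A_t)-\ell_t(A_{t+1})\big)\le\eta\Lambda R^2\|A_{t+1}-A_t\|_F\le\tfrac12\eta^2\Lambda^4R^4+D_{\ell d}(A_{t+1},A_t).$$
Adding and summing over $t$ bounds the regret by $K/\eta+\eta\Lambda^4R^4T/2$, which is the stated value. Every $A_t$ lies in $\mathcal M$, so Corollary 2.8 gives the search guarantee. □

The index also applies to the hyperplane queries used in active learning [11]. The database consists of unit vectors, one of which is orthogonal to a unit query $u$. The task is to find $x$ with $|\langle x,u\rangle|\le a$, for a fixed $a\in(0,1)$.

**Corollary 4.2.** *Hyperplane queries admit every trade-off (1.2) with $\gamma=a/\sqrt{1+a^2}$, up to factors $\mathrm{poly}(d)\,n^\delta$.*

*Proof.* Take $q=0$, $A=I+(\Lambda-1)uu^T$ and $c^2=1+(\Lambda-1)a^2$. An orthogonal point is at distance 1, and the valid points are those with $|\langle x,u\rangle|\le a$. With $\kappa=1$, the value of (1.1) tends to $a^2/(1+a^2)$ as $\Lambda\to\infty$. Apply Theorem 2.7 with a large constant $\Lambda$. □

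For $\rho_u=\rho_q$, the exponent is $(\sqrt{1+a^2}-a)^2=1-2a+O(a^2)$. For all $a<0.78$, this improves on the exponent $(1-a^2)/(1+a^2)=1-2a^2+O(a^4)$ of distance-sensitive hashing [6].

**Conclusions:** One index can serve every metric that an online learner produces, provided the metric has bounded expansion and stays within LogDet divergence $\delta_0\log n$ of its starting point. Formula (1.1) gives the exact price of this flexibility for search trees. For unrestricted data structures we have shown, under SETH, that the conditions on the metric are necessary, but we make no claim about exact exponents. The exponent also remains open when $K$ is an arbitrary constant multiple of $\log n$. The constants in our construction are large, so the results are asymptotic.
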